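\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\Nn}{\mathcal N}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tH}{\widetilde H}
\newcommand{\sect}[1]{\bigskip{\bf #1.}}

\begin{document}

\begin{center}
{\Large\bf Ergodicity and localization in the energy shell of slowly varying Gaussian block band matrices. Painlev\'e I in a single eigenvector.}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Real and complex Gaussian block tridiagonal matrices with $d$ blocks of size $b$ are studied as $b,d\to\infty$, with $d$ at most a power of $b$. The mean diagonal and the variances vary slowly from block to block, so that the block version of Wigner's band ensemble is included. The energy is assumed to have finitely many turning points, each separating an allowed from a forbidden region. For $d\le b/\log^5b$ and a connected energy shell, typical eigenvectors are shown to fill the shell with a semicircle envelope, and the level statistics are Wigner--Dyson. For $d\ge b\log^3b$ the eigenvectors are localized inside the shell and the statistics are Poisson. For $C^1$ parameters and $d^{6/5}\log b=o(b)$, the profile of an individual eigenvector at a simple turning point is the imaginary part of the tritronqu\'ee solution of Painlev\'e I.
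\end{abstract}

\sect{1}
Band matrices with a growing diagonal were introduced by Wigner \cite{Wig} as a model of a complex closed quantum system. An eigenvector of such a matrix is confined to its \emph{energy shell}, the part of the basis where the diagonal is close enough to the eigenvalue. On average it fills the shell according to a semicircle law. Silvestrov \cite{Sil} let the strength of the band vary slowly as well. By a formal expansion of the Dyson equation he found that the border of the semicircle is smoothed by the tritronqu\'ee solution of Painlev\'e I.

Both statements concern the averaged Green function. They do not say whether a single eigenvector resembles the average, or what the level statistics are. Scaling arguments and numerics \cite{FLW,CCGI} predict a transition when the width of the shell reaches the localization length. A narrower shell should be filled ergodically, with Wigner--Dyson statistics. In a wider one the eigenvectors should be localized inside the shell, with Poisson statistics. We prove this for the Gaussian block version of the model, locating the transition up to logarithmic factors. In part of the ergodic phase we also show that Silvestrov's function is the shape of each eigenvector.

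Let $h,a,s$ be continuous real functions on $[0,1]$ with $a,s>0$. Put $h_k=h(k/d)$, $a_k=a(k/d)$, $s_k=s(k/d)$. The Hamiltonian is a block tridiagonal matrix of size $N=bd$ with $b\times b$ blocks
\begin{equation}\label{model}
H_{kk}=h_k+A_k,\qquad H_{k,k+1}=H_{k+1,k}^*=B_k .
\end{equation}
It is real symmetric ($\beta=1$) or complex Hermitian ($\beta=2$), with density
\[
\mathcal P(H)\propto\exp\Big\{-\frac{\beta b}{4}\sum_{k=1}^d\frac{\Tr A_k^2}{a_k}-\frac{\beta b}{2}\sum_{k=1}^{d-1}\frac{\Tr B_k^*B_k}{s_k}\Big\}.
\]
Wigner's ensemble corresponds to linear $h$ and constant $a,s$. The thickened wire of \cite{Sil} corresponds to $h=0$ and variances with a maximum. Fix an energy $E_*$ and put
\[
W=a+2s,\qquad \rho=\frac{\sqrt{(4W-(E_*-h)^2)_+}}{2\pi W},\qquad \bar\rho=\int_0^1\rho(x)\,dx .
\]
The shell is $\Omega=\{x\in(0,1):\rho(x)>0\}$. The zeros of $|E_*-h|-2\sqrt W$ are the \emph{turning points}, and the set where this function is positive is the \emph{forbidden region}.

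\emph{We assume throughout that $\Omega\neq\emptyset$, that there are finitely many turning points, and that $|E_*-h|-2\sqrt W$ changes sign at those in $(0,1)$. The limit is $b,d\to\infty$, with $d$ at most a fixed power of $b$.}

Let $\Pi_k$ be the projection on the $k$th block. For a normalized eigenvector $u$ with eigenvalue $\lambda$, write $\psi_k=\|\Pi_ku\|^2$. Let $\Xi$ be the point process of the numbers $N\bar\rho(\lambda-E_*)$. By $\mathrm{Sine}_\beta$ we mean the bulk limit of the GOE or GUE, of unit intensity unless stated otherwise. ``With high probability'' (w.h.p.) means with probability at least $1-b^{-D}$, for every fixed $D$ and large $b$.

\begin{theorem}\label{T1}
Let $d\le b/\log^5b$.

(a) Fix a compact interval $\Omega'\subset\Omega$ and $\delta>0$. W.h.p.\ every eigenvector with $|\lambda-E_*|\le1/d$ satisfies
\[
\Big|\frac{\psi_j}{\psi_i}-\frac{\rho(j/d)}{\rho(i/d)}\Big|\le\delta\qquad\text{for all } i/d,\ j/d\in\Omega'.
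\]

(b) If $\Omega$ is an interval, then $\Xi$ converges in law to $\mathrm{Sine}_\beta$, and for each fixed $R$
\[
\max_{|\lambda-E_*|\le R/N}\ \sum_{k=1}^d\Big|\psi_k-\frac{\rho(k/d)}{d\bar\rho}\Big|\to0\quad\text{in probability.}
\]

(c) If $\Omega$ has components $\Omega_1,\dots,\Omega_n$ and $d/\log b\to\infty$, then $\Xi$ converges in law to a union of independent $\mathrm{Sine}_\beta$ processes with intensities $\bar\rho^{-1}\int_{\Omega_i}\rho$.
\end{theorem}

Part (c) is the law proposed by Berry and Robnik \cite{BR} for several ergodic components. Next let $Y$ be the tritronqu\'ee solution of
\begin{equation}\label{PI}
Y''+Y^2=-x,\qquad Y\sim i\sqrt x\quad\text{for }-\tfrac{\pi}{5}<\arg x<\tfrac{7\pi}{5}.
\end{equation}
We shall see that $\im Y>0$ on the real axis.

\begin{theorem}\label{T2}
Let $h,a,s$ be $C^1$. Let $x_0\in(0,1)$ be a turning point at which $\gamma=-(|E_*-h|/\sqrt W)'$ is positive (negative $\gamma$ is the mirror image). With $s,W$ taken at $x_0$, put
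\[
L=\Big(\frac{s^2d}{\gamma W^2}\Big)^{1/5},\qquad k_0=\lceil x_0d\rceil .
\]
Fix $R,\delta>0$. The following hold w.h.p.\ for every eigenvector with $|\lambda-E_*|\le1/d$.

(a) If $d^{6/5}\log b=o(b)$, then
\[
\Big|\frac{\psi_k}{\psi_{k_0}}-\frac{\im Y((k-k_0)/L)}{\im Y(0)}\Big|\le\delta\qquad\text{for all }|k-k_0|\le RL .
\]

(b) If $d\log b=o(\sqrt b)$, $x_1$ is fixed with $\emptyset\ne(x_0,x_1]\subset\Omega$, and $k_1=\lceil x_1d\rceil$, then
\[
\Big|L^2\,\frac{\psi_{k_0}}{\psi_{k_1}}-\frac{s\,\im Y(0)}{\pi W^{3/2}\rho(x_1)}\Big|\le\delta .
\]
\end{theorem}

\begin{theorem}\label{T3}
For every interval $I$, all $i,j$ and large $b$,
\begin{equation}\label{corr}
\E\sum_{\lambda\in I}\sqrt{\psi_i\psi_j}\le Cb|I|\,e^{-c|i-j|/b}+e^{-cb}.
\end{equation}
If $d\ge b\log^3b$, then $\Xi$ converges in law to the Poisson process of unit intensity.
\end{theorem}

Thus the shell contains of order $d$ blocks, while an eigenvector decays on the scale of $b$ blocks. We do not determine the statistics for $b/\log^5b<d<b\log^3b$, and we do not claim that the ranges in Theorem \ref{T2} are optimal. The Gaussian law and the constancy of the parameters within a block are used essentially.

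For homogeneous band matrices the transition is known. Delocalization and universality were proved by Yau and Yin \cite{YY} and by Erd\H os and Riabov \cite{ER}, after the two-point function had been found in \cite{SS}. Localization at the sharp scale is due to Drogin \cite{Dro}, and Poisson statistics to Fan and Zou \cite{FZ}. Ghosal and Remy \cite{GR} treat the complex block ring without logarithmic losses, including the critical window.

In these works the Dyson equation has a constant solution and there are no turning points. Here its imaginary part degenerates at the border of the shell, and the equation is not uniformly stable. We therefore work with the exact law of one eigenvector. It is a Gibbs measure at inverse temperature of order $b$, whose action becomes convex in suitable variables. On any interval, and for any bounded boundary values, the minimizer of this convex problem solves the Dyson equation at real energy. Liouville theorems then identify it.

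Constants $c,C$ may depend on $h,a,s,E_*$ and on the compact sets that have been fixed. Except in Section 3 and Theorem \ref{T2}, we use only that $h_k-h(k/d)$, $a_k-a(k/d)$ and $s_k-s(k/d)$ tend to zero uniformly. Limits are proved along arbitrary sequences of the parameters and are therefore locally uniform.

\sect{2}
We begin with the Dyson equation at a real energy $E=E_*+o(1)$. Put $E_k=E-h_k$ and
\[
(Sg)_k=a_kg_k+s_kg_{k+1}+s_{k-1}g_{k-1}.
\]
Terms referring to sites outside the chain are always omitted, and sequences also denote diagonal matrices. A nowhere vanishing sequence $g=\tau+iv$ on an interval of sites is called a \emph{stable solution} if
\begin{equation}\label{dyson}
\frac1{g_k}+(Sg)_k=E_k\ \text{ at interior sites},\qquad v\ge0,\qquad |g|^{-2}\ge S .
\end{equation}
The last inequality is between quadratic forms on finitely supported sequences in the interval. No boundary condition is imposed. Stability gives $|g_k|^2\le1/a_k$, and then the equation gives $|g_k|\ge c$ at interior sites. We shall often use that $w\ge S$ whenever $Sf\le wf$ for some positive sequence $f$.

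\begin{lemma}\label{Lbulk}
Let $k/d\to x$, where $x$ is not in the forbidden region. For any stable solutions on intervals whose ends recede to infinite distance from $k$,
\[
g_k\to g^0(x):=\frac{E_*-h(x)}{2W(x)}+i\pi\rho(x).
\]
\end{lemma}

\begin{proof}
By compactness it suffices to show that a stable solution on $\mathbb Z$, with coefficients frozen at $x$, equals $g^0$. We use a cutoff argument of the type in \cite{BCN}. The difference $\Delta=g-g^0$ obeys $\Delta=gg^0S\Delta$, and $|g^0|^2=1/W$. Hence the bounded sequence $y=|\Delta|^2$ satisfies
\[
(|g|^{-2}-S)y=-V,\qquad V_j=\sum_lS_{jl}\,|\Delta_l-(S\Delta)_j/W|^2 .
\]
Testing stability on $\chi y$, with $\chi$ finitely supported, gives
\[
\sum_j\chi_j^2y_jV_j\le s\sum_jy_jy_{j+1}(\chi_{j+1}-\chi_j)^2 .
\]
Take $\chi_j=(1-|j|/n)_+$ and let $n\to\infty$. Then $y_jV_j=0$ for all $j$, so $\Delta_j\ne0$ forces $\Delta_{j\pm1}=\Delta_j$. Thus $g$ is constant. The only constant solution with $v\ge0$ is $g^0$.
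\end{proof}

\sect{3}
Near a turning point we need the continuous analogue of this argument. By Costin, Huang and Tanveer \cite{CHT}, the function $Y$ has no poles in the sector (\ref{PI}) or at the origin. In the closed upper half plane $Y=i\sqrt x+O(|x|^{-2})$ at infinity \cite{JK}. So for each $\eta>0$ we have $\im Y>0$ on $\{\im x\ge\eta\}$ outside a compact set.

Lower the line $\im x=\eta$ from infinity. On it $v=\im Y$ satisfies $v''+2v\operatorname{Re}Y=-\eta$. At a first zero we would have $v''\ge0$, which is impossible for $\eta>0$. Hence $v\ge0$ on the real axis. There it is a nonzero solution of a linear homogeneous equation, so $v>0$.

\begin{lemma}\label{Lode}
Let $y''+y^2=q$ on $\mathbb R$, with $\im y\ge0$ and $|y|^2\le C(1+|x|)$. If $q=-x$, $q=-1$ or $q=0$, then $y=Y$, $y=i$ or $y=0$ respectively.
\end{lemma}

\begin{proof}
Either $\im y>0$ or $y$ is real. A real solution has $y''\le q$. This contradicts the growth bound in the first two cases. In the third it makes $y$ concave and sublinear, hence constant, hence zero.

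Now let $y_j=u_j+iv_j$, $j=1,2$, be two solutions with $v_j>0$. Put $\Delta=y_1-y_2$, $f=\sqrt{v_1v_2}$ and $V=\frac14(v_1'/v_1-v_2'/v_2)^2$. Then
\[
\Delta''+(y_1+y_2)\Delta=0,\qquad f''+(u_1+u_2+V)f=0 .
\]
Since $f>0$, for real compactly supported $\chi$ we get
\[
\int\chi^2V|\Delta|^2\le\int\Big(|(\chi\Delta)'|^2-(u_1+u_2)|\chi\Delta|^2\Big)=\int\chi'^2|\Delta|^2 .
\]
For $\chi=\min\{1,(2-\log|x|/\log n)_+\}$ the right side is $O(1/\log n)$, so $V\Delta=0$. If $\Delta\not\equiv0$, its zeros are isolated and $v_1/v_2$ is constant. The imaginary part of the equation then gives $u_1=u_2$, and the real part gives $v_1=v_2$. This proves uniqueness and settles the first two cases. For $q=0$, a solution with $\im y>0$ would equal all its translates, and there is no such constant solution.
\end{proof}

\begin{lemma}\label{Ledge}
In the setting of Theorem \ref{T2}, let $|E-E_*|\le1/d$. Let $g$ be a stable solution on an interval containing $[k_0-\Theta L,k_0+\Theta L]$, where $\Theta\to\infty$. Then, uniformly for bounded $(k-k_0)/L$,
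\begin{equation}\label{vY}
v_k=\frac{s}{W^{3/2}L^2}\Big(\im Y\Big(\frac{k-k_0}L\Big)+o(1)\Big).
\end{equation}
If the interval is the whole chain, then also $\sum_{k=k_0}^{k_1}v_k^{-2}\le Cd\log d$.
\end{lemma}

\begin{proof}
By the symmetry $(g,E_k)\to(-\bar g,-E_k)$ we may assume $E_*>h(x_0)$. Put $g=(1+y)/\sqrt W$ and $\xi_k=k/d-x_0$. As $\xi_k\to0$, equation (\ref{dyson}) reads
\begin{equation}\label{disc}
\frac{s_k(y_{k+1}-y_k)-s_{k-1}(y_k-y_{k-1})}{W}+\frac{y_k^2}{1+y_k}=-\gamma\xi_k+o(\xi_k)+O\Big(|\xi_ky_k|+\frac1d\Big).
\end{equation}
By rescaling at $k$ with amplitude $\epsilon\to0$ we mean regarding $y_j/\epsilon$ as a function of $(j-k)\sqrt{W\epsilon/s}$. Suppose this function is locally bounded and the right side of (\ref{disc}), divided by $\epsilon^2$, tends locally uniformly to $q$. Then the rescaled fluxes $s_j(y_{j+1}-y_j)$ are locally bounded and equicontinuous, and a subsequence converges to a solution of $y''+y^2=q$ with $\im y\ge0$.

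Let $n_k$ be the distance from $k$ to the complement of the interval, and put $\sigma_k=|\xi_k|^{1/2}+L^{-2}+n_k^{-2}$. Since $d\asymp L^5$, we have $\sigma_j/\sigma_k\to1$ whenever $j-k=o(\sigma_k^{-1/2})$. We claim that
\begin{equation}\label{apr}
|y_k|\le C\sigma_k .
\end{equation}
This follows by blow-up, as in \cite{GS}. Suppose the maximum of $|y_k|/\sigma_k$ tends to infinity, and let $k$ be the maximizer. As $y$ is bounded, $\sigma_k\to0$, and Lemma \ref{Lbulk} gives $\epsilon:=|y_k|\to0$. Rescale at $k$ with this amplitude. The limit solves $y''+y^2=0$ with $|y|\le|y(0)|=1$, contrary to Lemma \ref{Lode}.

Now rescale at $k_0$ with $\epsilon=s/(WL^2)$. Then $q=-x$, and (\ref{apr}) supplies the growth bound in Lemma \ref{Lode}. This proves (\ref{vY}).

On the whole chain, let $(k-k_0)/L\to+\infty$ and $\xi_k\to0$. Rescaling at $k$ with $\epsilon=\sqrt{\gamma\xi_k}$ gives $q=-1$, so $v_k\sim\sqrt{\gamma\xi_k/W}$. Together with (\ref{vY}) and Lemma \ref{Lbulk}, this shows that $v_k^2\ge c(L^{-4}+\xi_k)$ for $k_0\le k\le k_1$. Summation finishes the proof.
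\end{proof}

\sect{4}
We now compute the law of an eigenvector. Almost surely the spectrum is simple and all $r_k=\sqrt{\psi_k}$ are nonzero. Indeed, the failure of this is a polynomial condition on $H$, and it does not occur for a direct sum of $b$ generic Jacobi matrices.

Let $\mu$ be the mean counting measure of the triples (eigenvalue $E$, eigenvector $u$, matrix $H$), the phase of $u$ being random. Its total mass is $N$. The Kac--Rice formula \cite[Ch.~6]{AW} gives
\begin{equation}\label{KR}
d\mu=\mathrm{const}\cdot|{\det}'(H-E)|^\beta\,\delta\big((H-E)u\big)\,\mathcal P(H)\,dH\,dE\,du .
\end{equation}
Here $du$ is the uniform measure on the sphere, $\det'$ is the determinant on $u^\perp$, and the delta function refers to the real Euclidean space $\{y:\im\langle u,y\rangle=0\}$. For non-Hermitian block band matrices, the law of the block masses was recently computed from such a formula by Han \cite{Han}.

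The ensemble is invariant under rotations of each block. We may therefore take $\Pi_ku=r_k\mathbf e_k$, where $\mathbf e_k$ is the first basis vector of block $k$. Put $\Pi_k'=\Pi_k-\mathbf e_k\mathbf e_k^*$ and
\begin{gather*}
\theta_k=\log(r_{k+1}/r_k),\qquad t_k=\langle\mathbf e_k,H\mathbf e_{k+1}\rangle,\qquad \alpha_k=\langle\mathbf e_k,A_k\mathbf e_k\rangle,\\
\mathbf x_k=\Pi'_kH\mathbf e_k,\qquad \mathbf p_k=\Pi'_kH\mathbf e_{k+1},\qquad \mathbf q_k=\Pi'_{k+1}H\mathbf e_k .
\end{gather*}
We attach $\theta_k,t_k$ to the \emph{bond} $k$, which joins the sites $k$ and $k+1$. The equation $Hu=Eu$ says that all $t_k$ are real and that
\begin{equation}\label{constr}
\alpha_k=E_k-t_ke^{\theta_k}-t_{k-1}e^{-\theta_{k-1}},\qquad \mathbf x_k=-e^{\theta_k}\mathbf p_k-e^{-\theta_{k-1}}\mathbf q_{k-1}.
\end{equation}

Let $\tH$ be the matrix of the form $H-E$ on the $N-1$ vectors consisting of
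\[
\omega_k=(r_kr_{k+1})^{-1/2}\sum_{j\le k}r_j\mathbf e_j\qquad(1\le k<d)
\]
and the basis vectors other than the $\mathbf e_k$. The vector $(H-E)\omega_k$ is supported on blocks $k$ and $k+1$, and one reads off the entries of $\tH$:
\begin{itemize}
\item On the vectors $\omega_k$ it is diagonal, with entries $-t_k$.
\item On the other vectors it is $H'-E$, where $H'$ is the corresponding minor of $H$.
\item Among the $\omega_j$, the range of $\Pi_k'$ is coupled only to $\omega_k$ and $\omega_{k-1}$, by the two-column matrix $\zeta_k=(-e^{\theta_k/2}\mathbf p_k,\ e^{-\theta_{k-1}/2}\mathbf q_{k-1})$.
\end{itemize}
Since $|\det(u,\omega_1,\dots,\omega_{d-1})|^2=r_1r_d$, we have $\det\tH=r_1r_d\det'(H-E)$.

We collect the other factors in (\ref{KR}). The measure $du$ gives $\prod r_k^{\beta b}\,d\theta$. Eliminating $\alpha_k$ and $\mathbf x_k$ gives $r_k^{-1-\beta(b-1)}$. For $\beta=2$ we also eliminate $\im t$. The map from $\im t$ to the vector $(r_{k+1}\im t_k-r_{k-1}\im t_{k-1})_k$ has Jacobian $r_2\cdots r_{d-1}$, by the Cauchy--Binet formula. The change from $(\mathbf p,\mathbf q)$ to $\zeta$ preserves volume. Altogether
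\begin{equation}\label{law}
d\mu=\mathrm{const}\cdot\frac{\mathcal P(H)\,|\det\tH|^\beta}{r_1r_d}\;dE\,d\theta\,dt\,d\zeta\,dH' .
\end{equation}

Put $w_k=(S\psi)_k/\psi_k=a_k+s_ke^{2\theta_k}+s_{k-1}e^{-2\theta_{k-1}}$. The Gaussian integral over $(\mathbf p_k,\mathbf q_{k-1})$ has normalization proportional to $w_k^{-\beta(b-1)/2}$. So the density of $(E,\theta,t)$ is
\begin{equation}\label{gibbs}
\mathrm{const}\cdot U\,Z\,e^{-\beta b\A/2},\qquad
\A=\sum_k\Big(\log w_k+\frac{\alpha_k^2}{2a_k}\Big)+\sum_k\frac{t_k^2}{s_k}.
\end{equation}
Here $U=(r_1r_d)^{-1}\prod w_k^{\beta/2}$ satisfies $|\partial_{\theta_k}\log U|\le C$, and $Z$ is the Gaussian mean of $|\det\tH|^\beta$. In this mean $H'$ has its original law and the $\zeta_k$ are independent. The rows of $\zeta_k$ are independent and centered, with covariance $\Sigma_k/b$. The real matrix $\Sigma_k$ is a smooth function of $\theta_{k-1},\theta_k$, and the logarithms of its eigenvalues are $O(1+|\theta_{k-1}|+|\theta_k|)$.

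The determinant has degree at most four in each $\zeta_k$ and is affine in each $t_k$. We use two standard facts about a polynomial $P$ of bounded degree in a standard Gaussian vector \cite{Jan}. Its $L^1$ and $L^2$ norms are equivalent, and the $L^2$ norms of $|\nabla P|$ and $\|\nabla^2P\|_{\rm HS}$ are at most $C\|P\|_2$. The constants do not depend on the dimension.

\begin{lemma}\label{Lmin}
(a) Outside a set of $\mu$-measure $e^{-cb}$, all $|\theta_k|$, $|t_k|$, $\|A_k\|$, $\|B_k\|$ are bounded by a constant $R_0$.

(b) Fix $R\ge R_0$ and let $\Theta\to\infty$ arbitrarily slowly. W.h.p., for every eigenvector and every interval $J$ of bonds,
\[
\A(\theta,t)\le\A(\theta',t')+\Theta|J|\frac{\log b}{b}
\]
for all $(\theta',t')$ that are bounded by $R$ and agree with $(\theta,t)$ off $J$.
\end{lemma}

\begin{proof}
The bound on the blocks is standard, and it lets us assume $|E|\le C$. Condition on $E$ and on the variables $\theta_k,t_k$ off $J$, those on the two adjacent bonds being bounded by some $R$. Let $(\theta',t')$ be a configuration on $J$ bounded by $R$. We claim that the conditional density on $J$ is at most
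\begin{equation}\label{comp}
\exp\Big\{-\frac{\beta b}2\Delta+C_R\sum_{k\in J}(\log b+|\theta_k|+|t_k|)\Big\},\qquad \Delta=\A(\theta,t)-\A(\theta',t').
\end{equation}
The $L^\beta$ norm of a quartic polynomial in $\zeta_k$ is within a factor $(b+\|\Sigma_k\|+\|\Sigma_k^{-1}\|)^C$ of its largest coefficient. Changing the covariances one at a time, we see that $Z(\theta,t)$ is within a factor $\exp\{C_R\sum_J(\log b+|\theta_k|)\}$ of $Z(\theta',t)$. For affine $P$, the value $|P(t_k)|^\beta$ is at most $(C_Rb(1+|t_k|))^\beta$ times the mean of $|P|^\beta$ over $[t_k',t_k'+1/b]$. Apply this to each $t_k$ in turn. It follows that $UZ$ at $(\theta,t)$ is at most $\exp\{C_R\sum_J(\log b+|\theta_k|+|t_k|)\}$ times the integral of $UZ$ over the cube of side $1/b$ at $(\theta',t')$. On this cube $b\A$ varies by at most $C_R|J|$, and (\ref{comp}) follows.

Put $T=\sum_J(|\theta_k|+t_k^2)$. Since $\log w_k\ge(\theta_k)_++(-\theta_{k-1})_+-C$, the terms of $\A$ that involve $J$ sum to at least $cT-C|J|$. When $\theta'=t'=0$ on $J$, they sum to at most $C|J|+C_R$. Here $c,C$ do not depend on $R$.

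For (a), fix $R\ge1+4C/c$ and call a bond large if $|\theta_k|+t_k^2>R$. Suppose that $J$ is a maximal run of large bonds, and compare with zero. Then $\Delta\ge cT/2-C_R$, which exceeds $cT/4$ once $T$ exceeds a suitable constant. By (\ref{comp}) this has conditional probability at most $e^{-c'b}$. Sum over the at most $d^2$ intervals and multiply by the total mass $N$.

For (b), take for $(\theta',t')$ a minimizer among the configurations bounded by $R$. We have $T\le C(\Delta+|J|)$. Where $\Delta>\Theta|J|\log b/b$, the bound (\ref{comp}) is therefore at most
\[
b^{-(\Theta/4-C)|J|}\exp\Big\{-\sum_J(|\theta_k|+|t_k|)\Big\}.
\]
Integrate and sum as before.
\end{proof}

\sect{5}
Every eigenvector thus nearly minimizes the action on every interval. We next identify the minimizers.

\begin{lemma}\label{Lconv}
Fix an interval $J$ of bonds, and variables off $J$ bounded by $R_0$. There is a stable solution $g=\tau+iv$ on the sites adjacent to $J$ such that either $v\equiv0$, or $v>0$ and the following holds. The configuration on $J$ given by
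\[
e^{2\theta_k^*}=v_{k+1}/v_k,\qquad t_k^*=s_k(\tau_ke^{\theta^*_k}+\tau_{k+1}e^{-\theta_k^*})
\]
is bounded by a constant, and
\begin{equation}\label{coer}
\A(\theta,t)-\A(\theta^*,t^*)\ge c\sum_{k\in J}\Big(v_k^2\min\{1,(\theta_k-\theta_k^*)^2\}+(t_k-\bar t_k)^2\Big),
\end{equation}
where $\bar t$ minimizes $\A(\theta,\cdot)$ over the variables on $J$.
\end{lemma}

\begin{proof}
In this proof $S$ is restricted to the sites adjacent to $J$, and $w=S\psi/\psi$ is formed with the restricted matrix. The fixed bonds then replace $\log w_k$ by $\log(w_k+\nu_k)$ and $E_k$ by $\hat E_k$. The numbers $\nu_k\ge0$ and $\hat E_k-E_k$ are bounded, and they vanish except at the two end sites.

Let $(\mathcal Lt)_k=t_ke^{\theta_k}+t_{k-1}e^{-\theta_{k-1}}$. Then $2a+\mathcal Ls\mathcal L^{\mathsf T}=w+S$. The action is quadratic in $t$, with Hessian at least $2/s$. At its minimum
\begin{equation}\label{tbar}
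\bar t=s\mathcal L^{\mathsf T}\bar\tau,\qquad \alpha=2a\bar\tau,\qquad \bar\tau=(w+S)^{-1}\hat E .
\end{equation}
Up to a constant, the minimum value is the following function of $\ell=\log w$:
\[
F(\ell)=\sum_k\log(e^{\ell_k}+\nu_k)+\langle\hat E,(e^\ell+S)^{-1}\hat E\rangle .
\]

Consider $F$ on the larger set $\mathcal C=\{\ell:e^\ell\ge S\}$. This set is convex \cite{Kin}: by H\"older's inequality, a geometric mean of positive supersolutions is a supersolution for the geometric mean of the potentials. On $\mathcal C$ we have $2a\le w+S\le2w$, the first bound by conjugating $w\ge S$ with $(-1)^k$. The second derivative of the last term of $F$ in a direction $y$ is
\[
2\langle wy\bar\tau,(w+S)^{-1}wy\bar\tau\rangle-\sum_kw_ky_k^2\bar\tau_k^2\ge0 .
\]
Hence $F$ is convex on $\mathcal C$.

Since $\ell\ge\log a$ and $F\ge\sum\ell_k$ on $\mathcal C$, the minimum is attained at some $\ell^*=\log w^*$. Put $\tau=(w^*+S)^{-1}\hat E$. The constraint says that the lowest eigenvalue of $w-S$ is nonnegative. This eigenvalue is simple and has a positive eigenvector. The Lagrange condition therefore reads
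\[
\nabla F(\ell^*)=w^*v^2,\qquad (w^*-S)v=0,\qquad v\equiv0\ \text{ or }\ v>0 .
\]
For $g=\tau+iv$ it means that $|g|^{-2}=w^*+\nu$ and $w^*\bar g+Sg=\hat E$. So $g$ is a stable solution. The same relations give $w^*/\sqrt{w^*+\nu}\le C$, whence $w^*\le C$.

Let $v>0$. Then $w^*=Sv/v$, so $\theta^*$ and $t^*$ are bounded and realize the minimum. Put
\[
\psi=ve^\phi,\qquad \pi_k=v_k(Sv)_k\ge cv_k^2,\qquad p_{kj}=S_{kj}v_j/(Sv)_k .
\]
The kernel $p$ is stochastic and reversible with respect to $\pi$, and $p_{kj}\ge c$ for $|j-k|\le1$. Convexity and then reversibility give
\[
F(\ell)-F(\ell^*)\ge\sum_k\pi_k\log\sum_jp_{kj}e^{\phi_j-\phi_k}=\sum_k\pi_k\log\sum_jp_{kj}e^{\phi_j-(p\phi)_k}.
\]
In the last inner sum the exponents have mean zero. Two of them differ by $\phi_{k+1}-\phi_k=2(\theta_k-\theta_k^*)$. Since $e^y-1-y\ge c\min(1,y^2)$, the logarithm is at least $c\min\{1,(\theta_k-\theta^*_k)^2\}$.
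\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Let $\Theta\to\infty$ slowly, and apply Lemmas \ref{Lmin} and \ref{Lconv} with $E=\lambda$. For any $J'\subset J$ the Cauchy--Schwarz inequality gives, provided $v>0$,
\[
\Big(\sum_{J'}\min\{1,|\theta_k-\theta_k^*|\}\Big)^2\le C\,\Theta|J|\,\frac{\log b}{b}\sum_{J'}v_k^{-2}.
\]
If the right side tends to zero and $J'$ is an interval, then $\psi/v$ is constant along $J'$ up to a factor $1+o(1)$.

For (a), take $J=\{|k-k_0|\le\Theta L\}$ and $J'=\{|k-k_0|\le RL\}$. Lemma \ref{Ledge} shows that $v>0$ and that the right side is $O(\Theta^2L^6\log b/b)=o(1)$. Now use (\ref{vY}).

For (b), let $J$ be the whole chain and $J'=[k_0,k_1)$. The right side is $O(\Theta d^2\log^2b/b)=o(1)$, and $v_{k_1}\to\pi\rho(x_1)$ by Lemma \ref{Lbulk}.
\end{proof}

\sect{6}
To get close to $d=b$ we need spectral information. Write $\Nn(M,I)$ for the number of eigenvalues of $M$ in $I$. Let $M$, of size $n$, be the sum of a direct sum of blocks $A_k$ and an independent Hermitian matrix of the same symmetry type. Peled, Schenker, Shamis and Sodin \cite[Theorem 3]{PSSS} proved that, for $\Nn=\Nn(M,I)$ and every $m\ge1$,
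\begin{equation}\label{weg}
\E\,\Nn(\Nn-1)\cdots(\Nn-m+1)\le(Cn|I|)^m .
\end{equation}
This applies to $H$. It also applies to the $b\times b$ Schur complement
\[
M_k(E)=\big(\Pi_k(H-E)^{-1}\Pi_k\big)^{-1}=A_k+K,
\]
since $K$ is independent of $A_k$. Let $\varrho_k(E)\le Cb$ be the mean density of the eigenvalues of $M_k(E)$ at zero. Put $\eta_0=\log^3b/b$.

\begin{lemma}\label{Lblock}
Let $k/d\to x\in\Omega$ and $E\to E_*$.

(a) The eigenvalues of $b\rho(x)M_k(E)$ converge in law to $\mathrm{Sine}_\beta$, and $\varrho_k(E)/b\to\rho(x)$.

(b) If $d\le b/\log^2b$, then w.h.p.\ $M_k(E)$ has at most $Cb\eta$ eigenvalues in $[-\eta,\eta]$ for all $\eta\ge\eta_0$, and at least $cb\eta_0$ in $[-C\eta_0,C\eta_0]$.
\end{lemma}

\begin{proof}
Cauchy transforms $\int(z-y)^{-1}d\nu(y)$ are taken for $\im z\le0$. Let $m(z)$ be that of the free convolution of the spectral distribution of $K$ with the semicircle law of variance $a_k$. It is bounded and $\frac13$-H\"older up to the real axis, uniformly in $K$ \cite{Bia}.

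\emph{Step 1: $m(0)\to g^0(x)$ in probability.} Let $M^{(0)}=M_k(E)$. For $j\ne0$, let $M^{(j)}$ be the Schur complement at block $k+j$ of the half chain that starts there and leads away from $k$. Then $M^{(j)}$ equals $A_{k+j}-E_{k+j}$ minus one term of the form $B^*(M^{(j')})^{-1}B$ for each outward neighbour $j'$ of $j$.

By (\ref{weg}), the inverses are bounded in probability up to perturbations of arbitrarily small relative rank. By the recursion, so are the $M^{(j)}$. Along a subsequence their spectral distributions converge jointly in law, to limits without an atom at zero. Asymptotic freeness \cite[Ch.~5]{AGZ} applies after truncation. Adding the $R$-transforms of the semicircle and Marchenko--Pastur terms, we find that the limiting Cauchy transforms almost surely satisfy
\[
\frac1{G_j(z)}+aG_j(z)+s\sum_{j'}G_{j'}\big(-sG_j(z)\big)=E_*-h+z,\qquad\im z<0,
\]
with coefficients taken at $x$.

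Put $g_0=G_0(z)$ and $g_{j'}=G_{j'}(-sg_j)$. This sequence solves the frozen Dyson equation on $\mathbb Z$, with $z$ added to the right side at the origin. Its imaginary part is positive and obeys $Sv\le|g|^{-2}v$. So every limit as $z\to0$ is a stable solution, and $G_0(z)\to g^0(x)$ by the proof of Lemma \ref{Lbulk}. Along the subsequence $m$ converges in law to $G_0$, and the H\"older bound proves the claim.

If $d\le b/\log^2b$, then $|m(0)-g^0(x)|\le\delta$ even holds w.h.p., for each fixed $\delta>0$. Indeed, resampling a row of $H$ changes $K$ by rank at most two. Free convolution contracts the Kolmogorov distance \cite{BV}, so $m(-i\eta)$ changes by $O(1/(b\eta))$. By the bounded differences inequality, a deviation $\delta$ from its mean has probability at most $4\exp(-c\delta^2\eta^2b/d)$. Take $\eta$ small and fixed.

\emph{Step 2: a local law.} Condition on $K$ with $\im m(0)\ge c$, and write $\langle\cdot\rangle=b^{-1}\Tr$. We show that w.h.p.
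\begin{equation}\label{loc}
|\langle(z-K-A_k)^{-1}\rangle-m(z)|\le\frac{\log^2b}{b\eta}\qquad\text{for }|z|\le c',\quad \eta=-\im z\ge\eta_0 .
\end{equation}
We use characteristics, as in \cite{HL,SW}. Realize $A_k$ as a matrix Brownian motion $A(t)$ at time $a_k$. With $m=m(z)$, put
\[
R_t=\big(z-(a_k-t)m-K-A(t)\big)^{-1},\qquad \eta_t=\eta+(a_k-t)\im m .
\]
Then $\Delta_t=\langle R_t\rangle-m$ starts at zero, and It\^o's formula gives
\[
d\Delta_t=\Delta_t\langle R_t^2\rangle\,dt+\frac{2-\beta}{\beta b}\langle R_t^3\rangle\,dt+\langle R_t^2\,dA\rangle .
\]
Stop when $|\Delta_t|$ reaches $\log^2b/(b\eta_t)$. Until then $\langle|R_t|^2\rangle\le(\im m+|\Delta_t|)/\eta_t$. So the martingale has quadratic variation $O((b\eta_t)^{-2})$, and w.h.p.\ the last two terms integrate to $O(\log^{3/4}b/(b\eta_t))$ for all $t$. Moreover
\[
\int_{t'}^t|\langle R^2\rangle|\le\log(\eta_{t'}/\eta_t)+C .
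\]
Gronwall's inequality gives $|\Delta_t|\le C\log^{7/4}b/(b\eta_t)$, so the process is not stopped. A net in $z$ completes the proof of (\ref{loc}).

\emph{Step 3.} The upper bound in (b) follows from (\ref{weg}) at dyadic $\eta$. It shows that the eigenvalues outside $[-C_1\eta_0,C_1\eta_0]$ contribute $O(1/C_1)$ to $\im\langle(-i\eta_0-M_k)^{-1}\rangle$. By (\ref{loc}) the whole imaginary part is at least $c$. This gives the lower bound.

For (a) we use the theorem of Landon, Sosoe and Yau \cite[Theorem 2.2 and the remark following it]{LSY}, in the following special case. Suppose $\|M\|\le b^C$, and the Cauchy transform of $M$ has imaginary part between $c$ and $C$ for $|\operatorname{Re}z|\le b^{-1/8}$, $b^{-3/4}\le-\im z\le10$. Add a GOE or GUE matrix with entry variance $t/b$, where $t=b^{-1/2}$. Then the correlation functions at zero, scaled by the density of the free convolution, converge to those of $\mathrm{Sine}_\beta$.

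Take $M=K+A(a_k-t)$. The norm bound holds with probability tending to one, by (\ref{weg}) for $M^{(\pm1)}$. Replacing $a_k$ by $a_k-t$ changes $m$ by $o(1)$, by subordination and the H\"older bound. So (\ref{loc}) gives the hypothesis for $|z|\le c'$, and the monotonicity of $\eta\im G_M$ in $\eta$ gives the rest. The solution of $m'=G_M(-tm')$ in the upper half plane is $g^0(x)+o(1)$, by (\ref{loc}) and Rouch\'e's theorem. The density is thus $\rho(x)+o(1)$, and convergence in law follows.

By (\ref{weg}) the mean density of $bM_k$ also converges vaguely. It is bounded. It is also a convolution with a Gaussian of variance $2a_k/\beta$, because $\Tr A_k$ is independent of the traceless part. Hence it is uniformly Lipschitz and converges pointwise.
\end{proof}

The eigenvalues of $H-\xi\Pi_k$ have slopes $-\psi_k$ in $\xi$. They pass through $E$ exactly when $\xi$ is an eigenvalue of $M_k(E)$. Integrating the slopes over $0\le\xi\le\delta$ and letting $\delta\to0$, we obtain for all $k$ and $I$
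\begin{equation}\label{ldos}
\E\sum_{\lambda\in I}\psi_k=\int_I\varrho_k(E)\,dE\le Cb|I| .
\end{equation}

In the forbidden region we use a norm bound \cite{BBH}. A centered Hermitian Gaussian matrix of polynomial size, with independent entries of variance $O(1/b)$ and row sums of variances at most $W$, w.h.p.\ has norm at most $2\sqrt W+o(1)$. So $\|(H-\lambda)f\|\ge c\|f\|$ if $\lambda$ is near $E_*$ and $f$ is supported in a small macroscopic neighbourhood of a forbidden point. Take $f=\chi u$, with a cutoff $\chi$ of slope $1/n$ and $n$ a large constant. It follows that the mass of $u$ on an interval is at most half its mass on the $n$-neighbourhood of that interval. Iterating, w.h.p.\ all these eigenvectors obey
\begin{equation}\label{agmon}
\psi_k\le e^{-cd}\quad\text{on compact subsets of the forbidden region.}
\end{equation}

Now sum (\ref{ldos}) over $k$. Use Lemma \ref{Lblock} on compact subsets of the shell, (\ref{agmon}) on those of the forbidden region, and $\varrho_k\le Cb$ on the remaining small fraction of the blocks. This gives
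\begin{equation}\label{dos}
\E\,\Xi(I)\to|I|\qquad\text{for every bounded interval } I.
\end{equation}

\sect{7}
In this section and the next, $d\le b/\log^5b$. We first show that the determinant in (\ref{gibbs}) exerts only a small force. Let $I$ be an interval of length $1/N$ at distance $o(1)$ from $E_*$, and let $\mu_I$ be the restriction of $\mu$ to $E\in I$. By (\ref{weg}) its mass is bounded.

\begin{lemma}\label{Ldet}
Let $k/d$ lie in a compact subset of $\Omega$, and let $\partial$ be $\partial_{\theta_k}$ or $\partial_{t_k}$. Let $\mathcal B$ be the set where the variables on the bonds $k-1,k,k+1$ are bounded by a fixed constant. Then for every $D$ and large $b$,
\[
\int_{\mathcal B}\big(|\partial\log Z|-C\log^4b\big)_+\,d\mu_I\le b^{-D}.
\]
\end{lemma}

\begin{proof}
The variable $\theta_k$ enters $Z$ through $\Sigma_k$ and $\Sigma_{k+1}$. The two contributions are treated alike, so we consider $\Sigma_k$ and $t_k$. Let $T$ be $\tH$ with the rows and columns $\omega_{k-1},\omega_k$ removed. Put $X=\Pi_k'T^{-1}\Pi_k'$, with singular values $\sigma_1\ge\sigma_2\ge\cdots$. All inverses here exist almost everywhere. Call $X$ \emph{good} if
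\[
\sigma_5\ge c/\eta_0\qquad\text{and}\qquad \mathcal R:=1+\sum_{i\ge5}\sigma_i/\sigma_5\le C\log^4b .
\]

\emph{Step 1: bad $X$ have $\mu_I$-measure at most $b^{-D}$, for every $D$.} Let $n_-$ count negative eigenvalues. By additivity of inertia under Schur complements,
\[
\Nn(X^{-1},[-\eta,\eta))=n_-(T-\eta\Pi_k')-n_-(T+\eta\Pi_k').
\]
The same formula holds for $M_k(E)$, with $H-E$ and $\Pi_k$. Now $T$ is the restriction of the form $H-E$ to a subspace of codimension three, and $\Pi_k-\Pi_k'$ has rank one. So the two counts differ by at most eight.

Moving $E$ to a fixed end of $I$ changes the second count by at most $\sum_\pm\Nn(H\pm\eta\Pi_k,I)$. By (\ref{weg}), w.h.p.\ this is at most $\log^2b$ for all dyadic $\eta\in[\eta_0,1]$. Thus, on one event of high probability for $H$, the counts of Lemma \ref{Lblock}(b) hold for $X^{-1}$ at every eigenvalue in $I$. They give $\sigma_5\ge c/\eta_0$ and $\sum_{i\ge5}\sigma_i\le C\sigma_5\log^3b+Cb\log b$, as required.

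\emph{Step 2: a polynomial inequality.} Fix all entries of $\tH$ except $\zeta=\zeta_k$. Then $\det\tH=P(\zeta)\det T$, where
\[
P=\det Q,\qquad Q=Q_0+\zeta^*Q_1+Q_1^*\zeta-\zeta^*X\zeta .
\]
The matrix $Q$ is Hermitian of size two, and $t_k$ enters only one diagonal entry of $Q_0$. The second differential of $P$ is
\[
-2\Tr(\operatorname{adj}Q\cdot\dot\zeta^*X\dot\zeta)+2\det\dot Q ,
\]
where $\dot Q$ is linear in $\dot\zeta$. The second quadratic form has rank at most four. The singular values of the first are twice the products of those of $Q$ and $X$, each with multiplicity $\beta$. Consequently
\[
\|\nabla^2P\|\ge2\|Q\|\sigma_5 .
\]
The part of the first form belonging to $\sigma_5,\sigma_6,\dots$ has norm $2\|Q\|\sigma_5$ and trace norm at most $8\|Q\|\sum_{i\ge5}\sigma_i$. The rest of $\nabla^2P$ has rank at most $20$ and norm at most $2\|\nabla^2P\|$. Hence the trace norm of $\nabla^2P$ is at most $C\mathcal R\|\nabla^2P\|$.

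Pass to standard real Gaussian coordinates $z$. On $\mathcal B$ this change is $b^{-1/2}$ times a bounded map with bounded inverse. So the trace norm inequality persists, and
\[
|\partial_{t_k}P|\le\|Q\|\le\frac{Cb}{\sigma_5}\|\nabla_z^2P\| .
\]
The derivative through $\Sigma_k$ has the form $\partial_\theta P=\langle z,\mathbf F\rangle$, where $\mathbf F$ is a bounded constant matrix applied to $\nabla_zP$. We have $|\operatorname{div}\mathbf F|\le C\mathcal R\|\nabla_z^2P\|$. Gaussian integration by parts gives
\[
\E(\langle z,\mathbf F\rangle-\operatorname{div}\mathbf F)^2\le\E|\mathbf F|^2+\E\|\nabla\mathbf F\|_{\rm HS}^2\le C\|P\|_2^2 .
\]
Therefore $\|\partial_\theta P\|_2\le C\mathcal R\|P\|_2$ and $\|\partial_{t_k}P\|_2\le C(b/\sigma_5)\|P\|_2$.

\emph{Step 3.} For good $X$ we conclude that $\E_\zeta|\partial P||P|^{\beta-1}\le C\log^4b\;\E_\zeta|P|^\beta$. This uses Cauchy--Schwarz for $\beta=2$ and the equivalence of norms for $\beta=1$. So good $X$ contribute at most $CZ\log^4b$ to $|\partial Z|$.

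For bad $X$ and $\partial_\theta$, use $\mathcal R\le b$. For bad $X$ and $\partial_{t_k}$, integrate first over all real $t_k$. The matrix $X$ does not depend on $t_k$, the function $P$ is affine in it, and the weight $e^{-\beta b\A/2}$ is Gaussian with variance at least $c/b$. So the integral of $|\partial P||P|^{\beta-1}$ is at most $C\sqrt b$ times that of $|P|^\beta$. In both cases the contribution to the integral in the lemma is at most $Cb$ times the measure of the bad set.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}(a)]
The Euler--Lagrange equations of $\A$ have a first integral. Define the local functions
\[
\hat\tau_k=\frac{\alpha_k}{2a_k},\qquad \kappa_k=\frac1{w_k}-\hat\tau_k^2,
\]
and the vector fields
\[
D_k=\partial_{\theta_k}+s_k(\hat\tau_ke^{\theta_k}-\hat\tau_{k+1}e^{-\theta_k})\,\partial_{t_k}.
\]
From (\ref{gibbs}),
\begin{align*}
\partial_{\theta_k}\A&=2s_k\Big(\frac{e^{2\theta_k}}{w_k}-\frac{e^{-2\theta_k}}{w_{k+1}}\Big)-2t_k(\hat\tau_ke^{\theta_k}-\hat\tau_{k+1}e^{-\theta_k}),\\
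\partial_{t_k}\A&=\frac{2t_k}{s_k}-2(\hat\tau_ke^{\theta_k}+\hat\tau_{k+1}e^{-\theta_k}).
\end{align*}
Hence $D_k\A=2s_k(\kappa_ke^{2\theta_k}-\kappa_{k+1}e^{-2\theta_k})$. Where $\kappa>0$, put $\Gamma_k=\log(\kappa_k/\psi_k^2)$. Then
\begin{equation}\label{first}
\frac{e^{2\theta_k}}{2s_k\kappa_{k+1}}\,D_k\A=e^{\Gamma_k-\Gamma_{k+1}}-1 .
\end{equation}

Apply Lemmas \ref{Lmin} and \ref{Lconv} to the whole chain, with $\Theta=\log b$. By Lemma \ref{Lbulk}, $v_k=\pi\rho(k/d)+o(1)$ on compact subsets of $\Omega$. The left side of (\ref{coer}) is $o(1)$ w.h.p. So $\theta-\theta^*$, $w-w^*$ and $t-\bar t$ tend to zero in $\ell^2$ on such subsets.

The same holds for $\bar\tau-\tau$. Indeed, for a cutoff $\chi$ supported in $\Omega$ with slope $O(1/d)$,
\[
(w+S)\chi(\bar\tau-\tau)=\chi(w^*-w)\tau+[S,\chi](\bar\tau-\tau).
\]
Here $w+S\ge2a$ and $\|\bar\tau-\tau\|_2=O(\sqrt d)$, so the last term has norm $O(d^{-1/2})$. By (\ref{tbar}), $t-t^*$ also tends to zero in $\ell^2$ on compact subsets.

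At $(\theta^*,t^*)$ we have $\kappa=v^2$ and $\psi\propto v$, so $\Gamma$ is constant. Thus w.h.p., for all the eigenvectors in question, we have on $\Omega'$
\begin{equation}\label{typ}
\kappa_k=\pi^2\rho(k/d)^2+o(1),\qquad\sum_k(\Gamma_k-\Gamma_{k+1})^2=o(1).
\end{equation}
It remains to prove that $\Gamma_i-\Gamma_j$ is small.

Let $f_k$ be the prefactor in (\ref{first}), multiplied by a smooth cutoff. The cutoff depends on the bonds $k-1,k,k+1$ and restricts to a bounded set on which $\kappa_{k+1}\ge c$. We choose it equal to one when (\ref{typ}) and the bounds of Lemma \ref{Lmin}(a) hold. For $i<j$ put
\[
\mathcal X=\sum_{k=i}^{j-1}f_kD_k,\qquad \Phi=\mathcal X\A .
\]
By (\ref{first}) and (\ref{typ}), w.h.p.\ $\Phi=\Gamma_i-\Gamma_j+o(1)$. By locality, $\operatorname{div}\mathcal X$, $\mathcal X\log U$ and $\mathcal X\Phi$ are $O(d)$ everywhere.

Fix $0<\delta<1/2$ and $D$, and let $\varphi(y)=b^{D\min(y,1)/\delta}$. Integration by parts in (\ref{gibbs}) and Lemma \ref{Ldet} give
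\begin{align*}
\frac{\beta b}2\int\Phi\,\varphi(\Phi)\,d\mu_I
&=\int\Big[\varphi(\Phi)\big(\operatorname{div}\mathcal X+\mathcal X\log(UZ)\big)+\varphi'(\Phi)\,\mathcal X\Phi\Big]d\mu_I\\
&\le Cd\log^4b\int\varphi(\Phi)\,d\mu_I+1 .
\end{align*}
Since $d\log^4b=o(b)$, it follows that $\int(\Phi-\delta)\varphi(\Phi)\,d\mu_I\le1$. The integrand is at least $-b^D$ everywhere, and at least $\delta b^{2D}$ where $\Phi\ge2\delta$. Hence $\mu_I(\Phi\ge2\delta)\le C_\delta b^{-D}$. The field $-\mathcal X$ gives the opposite bound. A union bound over $i,j$ and over the $O(b)$ intervals $I$ completes the proof.
\end{proof}

\sect{8}
We turn to the level statistics. The idea of moving the eigenvalues along nearly parallel curves comes from the mean-field reduction of Bourgade, Erd\H os, Yau and Yin \cite{BEYY}.

\begin{proof}[Proof of Theorem \ref{T1}(b)]
Let $I=[E_*-R/N,E_*+R/N]$. Choose a compact interval $\Omega'\subset\Omega$ and a compact subset of the forbidden region that together miss a set of length at most $\delta$. By (\ref{ldos}) and (\ref{agmon}), the eigenvectors with $\lambda\in I$ have total expected mass at most $CR\delta+o(1)$ outside $\Omega'$. Part (a) now gives the statement on eigenvectors.

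Fix $x\in\Omega$ and $k=\lceil xd\rceil$. The same argument shows that $d\bar\rho\psi_k/\rho(x)\to1$ in probability, uniformly over $\lambda\in I$. By (a) this ratio is bounded w.h.p., and $\Nn(H,I)$ has a bounded second moment. So
\begin{equation}\label{slope}
\E\sum_{\lambda\in I}\big|d\bar\rho\,\psi_k/\rho(x)-1\big|\to0 .
\end{equation}
This also holds, uniformly, after $h_k$ is changed by $O(1/b)$.

Let $y_n(\xi)$ be the ordered eigenvalues of
\[
N\bar\rho\Big(H-\frac{\xi}{b\rho(x)}\Pi_k-E_*\Big).
\]
They are nonincreasing Lipschitz curves with slopes $-d\bar\rho\psi_k/\rho(x)$. They meet the axis $\xi=0$ at the points of $\Xi$. They meet the axis $y=0$ at the eigenvalues of $b\rho(x)M_k(E_*)$, which are almost surely simple. By (\ref{slope}), for each $R$,
\[
\Delta=\int_{-R}^R\sum_{n:\,|y_n(\xi)|\le R}|y_n'(\xi)+1|\,d\xi\to0\quad\text{in probability.}
\]
Inside the square $[-R,R]^2$, the quantity $y_n+\xi$ changes by at most $\Delta$ along a curve. If $\Delta<1$, a curve meeting one axis within $R-2$ of the origin therefore meets the other, at a coordinate differing by at most $\Delta$. So the two point processes have the same limit, which is $\mathrm{Sine}_\beta$ by Lemma \ref{Lblock}(a).
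\end{proof}

We shall twice use the following remark. Let $H^\circ$ be obtained from $H$ by setting some $B_k$ to zero, and let $|I|=O(1/N)$. Suppose that, with probability tending to one, all eigenvectors of $H$ and of $H^\circ$ with $\lambda\in I$ satisfy $\|(H-H^\circ)u\|\le N^{-3}$. Then
\begin{equation}\label{cut}
\Nn(H,I)=\Nn(H^\circ,I)\quad\text{with probability tending to one.}
\end{equation}
Indeed, by the min-max principle each matrix has at least as many eigenvalues in the $N^{-2}$-neighbourhood of $I$ as the other has in $I$. By (\ref{weg}) the margins are empty with probability tending to one.

\begin{proof}[Proof of Theorem \ref{T1}(c)]
Cut one bond in the middle of each forbidden interval that separates two components. The proof of (\ref{agmon}) applies to $H^\circ$ too. Since $d/\log b\to\infty$, we obtain (\ref{cut}). The pieces of $H^\circ$ are independent matrices of the form (\ref{model}) with connected shells, and part (b) applies to each.
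\end{proof}

\sect{9}
Finally we consider localization. We apply to (\ref{law}) a two-sided shift of Mermin--Wagner type \cite{Pfi}. Fluctuations of the logarithm of the Green function were used for the same purpose in \cite{CPSS,Dro}.

\begin{proof}[Proof of Theorem \ref{T3}]
For $i=j$ use (\ref{ldos}). Let $n=j-i>0$, and let $\mathcal D_i$ be the density (\ref{law}) multiplied by $\psi_i$. Note that
\[
\frac{\psi_i}{r_1r_d}=\exp\Big\{\sum_{k<i}\theta_k-\sum_{k\ge i}\theta_k\Big\}.
\]
Let $T_\pm$ add $\pm\delta$ to $\theta_i,\dots,\theta_{j-1}$, keeping $E,t,\zeta,H'$ fixed. These maps preserve Lebesgue measure and $\det\tH$. They change only $O(n)$ terms of $\log\mathcal P(H)$. Under the bounds of Lemma \ref{Lmin}(a), each of these terms has second derivative $O(b)$ in $\delta$, for $|\delta|\le1$. On that set, therefore,
\[
\sqrt{(\mathcal D_i\circ T_-)(\mathcal D_j\circ T_+)}\ \ge\ e^{n\delta-Cnb\delta^2}\sqrt{\mathcal D_i\mathcal D_j}.
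\]
Take $\delta=1/(2Cb)$ and integrate over that set, with $E\in I$. By Cauchy--Schwarz and (\ref{ldos}), the left side has integral at most $Cb|I|$. This proves (\ref{corr}). Only uniform bounds on $h_k$, $a_k^{\pm1}$ and $s_k^{\pm1}$ were used, so (\ref{corr}) holds for subchains as well.

Now let $d\ge b\log^3b$. Cut the chain into pieces of length comparable to $n=\sqrt{bd}\,\log b$, so that $b\log^2b=o(n)$ and $n=o(d)$. Every eigenvector has a block of maximal mass, and this mass is at least $1/d$. By (\ref{corr}), w.h.p.\ every eigenvector of $H$ or of a piece has $\psi_k\le N^{-10}$ at distance more than $b\log^2b$ from that block.

Hence an eigenvector violating $\|(H-H^\circ)u\|\le N^{-3}$ has at least half its mass within $3b\log^2b$ of a cut. For $|I|=O(1/N)$, the bound (\ref{ldos}) shows that the expected number of these with $\lambda\in I$ is $O(b\log^2b/n)=o(1)$. So (\ref{cut}) holds.

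Let $I$ correspond to a fixed interval in the scale of $\Xi$, and let $\Nn_l$ be the number of eigenvalues of the $l$th piece in $I$. The pieces are independent, and (\ref{weg}) gives
\[
\max_l\E\,\Nn_l\le Cn/d\to0,\qquad\sum_l\E\,\Nn_l(\Nn_l-1)\le Cn/d\to0 .
\]
Both sides of (\ref{cut}) have bounded second moments. So (\ref{dos}) shows that $\sum_l\E\,\Nn_l$ tends to the length of the rescaled interval. These are the hypotheses of the Poisson limit theorem for null arrays, used in the same way by Minami \cite{Min}. Thus the rescaled spectrum of $H^\circ$, and with it $\Xi$, converges to the Poisson process of unit intensity.
\end{proof}

\end{document}
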